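# MOMENT MATCHING SCENARIOS THAT DOMINATE MONTE CARLO SAMPLING IN THE CONVEX ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching scenarios have been observed to outperform Monte Carlo sampling in stochastic programming. This paper determines how many scenarios are needed to guarantee that they are at least as good. For every distribution on $\mathbb R^n$, every set of $N$ finite moments, and every $m$, a random scenario set with positive weights is constructed that matches the moments exactly and is a conditional expectation of the empirical measure of $m$ independent samples. Consequently, its optimal value is at most as biased as that of the sample average approximation, simultaneously for all stochastic programs with integrable costs that are continuous in the decision. Every convex measure of its integration error is also no larger in expectation. The expected number of scenarios is at most $m+O(\sqrt{mN}+N)$. The excess over $m$ is shown to be of optimal order: for every set of $N\ge2$ polynomial moments, some distribution with a density requires it. When $m\ge N$, it is also necessary, up to a factor depending on $n$, for the uniform distribution on the cube and all moments up to an order $d\ge 3n$. The construction is not claimed to run in polynomial time.

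## 1. Introduction

To solve a stochastic program

$$v(\mu)=\inf_{x\in\mathcal X}\int_\Xi f(x,\xi)\,\mu(d\xi), \tag{1}$$

one typically computes $v(Q)$ for a measure $Q$ with finitely many scenarios. Here $\mu$ is a probability measure on a Borel set $\Xi\subseteq\mathbb R^n$, and $\mathcal X$ is a nonempty subset of some Euclidean space. We assume throughout that $f(\cdot,\xi)$ is continuous and $f(x,\cdot)$ is $\mu$-integrable, and we write $\nu g$ for $\int g\,d\nu$. The default choice of $Q$ is the Monte Carlo formula

$$\mu_m=\frac1m\sum_{i=1}^m\delta_{X_i},\qquad X_1,\dots,X_m\ \text{independent with law }\mu. \tag{2}$$

Mehrotra and Papp [19] generate instead scenarios that match any $N$ prescribed moments. In their experiments with continuous integrands, these scenarios are clearly more accurate than (2) once enough moments are matched. Their error bounds do not imply such a comparison. For Lipschitz integrands and $K$ scenarios the bound is $O(K^{-1/n})$, which is weaker than the Monte Carlo rate when $n>2$. The bounds also require compact support, whereas the two portfolio models of [19] have normal and lognormal returns.

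We ask how far the comparison can be turned into a theorem. Can moment matching scenarios be generated once, without knowledge of $f$ or $\mathcal X$, so that they are at least as good as $m$ random samples for every program (1)? How many scenarios does this take? Two definitions make the question precise.

**Definition 1** (matching formula)**.** *Let $V$ be an $N$-dimensional space of $\mu$-integrable Borel functions that contains the constants. A* formula *is a finitely supported probability measure $Q$ on $\Xi$, and $K(Q)$ is its number of nodes (scenarios). It is* matching *if $Qp=\mu p$ for every $p\in V$. A random formula is matching if this holds almost surely.*

In the language of [19], all our formulas are positive and interior. In the main application $V$ is spanned by the monomials whose moments are prescribed.

**Definition 2** (domination)**.** *A random formula $Q$* dominates *$\mu_m$ if $Q$ and the sample in* (2) *can be defined on one probability space so that*

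$$\mathbb E[\mu_m g\mid Q]=Qg\quad\text{for every bounded Borel function } g. \tag{3}$$

Thus $Q$ is smaller than $\mu_m$ in the convex order: the Monte Carlo formula is $Q$ plus noise of conditional mean zero. This implies

$$\mathbb E\,v(\mu_m)\le\mathbb E\,v(Q)\le v(\mu)\quad\text{for every program (1)}. \tag{4}$$

For compact $\Xi$, domination is equivalent to (4).

The paper has two main results. First, a matching formula that dominates $\mu_m$ always exists with

$$\mathbb E\,K(Q)\le m+C\big(\sqrt{mN}+N\big),$$

where $C$ is an absolute constant (Theorem 5). In particular, $o(m)$ moments can be matched exactly with $(1+o(1))m$ scenarios on average, with no loss in any convex error criterion. Second, the term $\sqrt{mN}+N$ cannot be improved in general (Theorems 11 and 12). One might expect each moment to cost one additional scenario, as it does in Tchakaloff's theorem. For $m\ge N$ the worst-case cost per moment is in fact of order $\sqrt{m/N}$.

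Section 2 discusses related work, and Section 3 derives the consequences of domination. The construction is in Section 4 and the lower bounds are in Section 5.

## 2. Earlier work on moment matching and sampling

### 2.1. Positive cubature

A matching formula with at most $N$ nodes always exists [25, 5]. We use this theorem of Richter and Tchakaloff in the following form: the mean of an integrable random vector is a finite convex combination of its values, and these values can be taken from any given event of probability one. Matching formulas can be computed by column generation [19] or by randomized least squares followed by pruning [7].

Exactness on $V$ gives limited control outside $V$. Hayakawa, Oberhauser and Lyons [14] bound the error of positive formulas over the unit ball of a reproducing kernel Hilbert space. Neumayer, Schäfer and Ullrich [20] obtain the optimal general bound in that setting with $O(N)$ nodes. In both works the formula is built for one given Hilbert norm.

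### 2.2. Balanced sampling and dependent rounding

The cube method of Deville and Tillé [9] draws unbiased samples that nearly satisfy prescribed linear equations. The closest predecessor of our upper bound is due to Bansal [4]. He shows that iterated rounding with slack can be made unbiased and can satisfy Bernstein's inequality, up to a constant factor in the exponent. Run on a large sample and stopped when $O(N)$ fractional weights remain, such a rounding leads to formulas with $m+O(N)$ nodes that preserve the sample moments and have good tails for each integrand.

Domination asks for more, since it covers all convex criteria and allows no constant factor. By Theorem 11, it cannot in general be achieved with $m+O(N)$ nodes.

### 2.3. Comparisons in the convex order

Hoeffding [15] proved that sampling without replacement dominates sampling with replacement. The fact that $\mu_{m+1}$ dominates $\mu_m$ underlies the monotonicity of $\mathbb E\,v(\mu_m)$ proved by Mak, Morton and Wood [16]. The effect of variance reduction on this bias is studied in [12].

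More recently, van Handel [13] showed that a subgaussian vector is smaller in the convex order than a constant multiple of a Gaussian vector. Ercan [11] studies vector balancing in the convex order, with an application to polynomially exact quadrature on the cube.

For general $\mu$ and $V$, an obvious way to dominate $\mu_m$ is to average $m$ independent unbiased matching formulas with $N$ nodes each. This uses up to $mN$ scenarios. We know of no better bound in the literature.

### 2.4. Sources of the techniques

Repeated halving is a standard device in discrepancy theory and thinning [18, 10]. Combining two sign vectors with related images, at a cost controlled by entropy, is the partial coloring idea of Beck [6] and Spencer [23]. We couple the two vectors coordinate by coordinate, as in Marton's proof of the blowing-up lemma [17]. The application of the Brascamp–Lieb inequality to characteristic functions follows Ball [3] and Rudelson and Vershynin [22]. Greedy removal of columns is familiar from subset selection [1].

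## 3. The error of dominating formulas

Taking expectations in (3) shows that $\mathbb E\,Qg=\mu g$. By monotone convergence, (3) extends to every $\mu$-integrable $g$.

**Proposition 3.** *Let $Q$ dominate $\mu_m$. Then* (4) *holds. Suppose also that $Q$ is matching. Let $\mathcal F$ be a countable family of integrable functions, and choose any $p_g\in V$ for each $g\in\mathcal F$. Then for every convex nondecreasing $\varphi\colon[0,\infty)\to[0,\infty)$,*

$$\mathbb E\,\varphi\Big(\sup_{g\in\mathcal F}|Qg-\mu g|\Big)\le\mathbb E\,\varphi\Big(\sup_{g\in\mathcal F}\big|(\mu_m-\mu)(g-p_g)\big|\Big). \tag{5}$$

*Proof.* For finitely supported measures, the infimum in (1) may be taken over a fixed countable dense subset of $\mathcal X$. For each $x$ in this subset,

$$Qf(x,\cdot)=\mathbb E[\mu_mf(x,\cdot)\mid Q]\ge\mathbb E[v(\mu_m)\mid Q].$$

This gives the first inequality of (4), where the value $-\infty$ is allowed. The second follows from $\mathbb E\,v(Q)\le\mathbb E\,Qf(x,\cdot)=\mu f(x,\cdot)$, which holds for every $x\in\mathcal X$.

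If $Q$ is matching, then $Qg-\mu g=\mathbb E[(\mu_m-\mu)(g-p_g)\mid Q]$, and (5) follows from Jensen's inequality. □

Inequality (5) compares $Q$ with Monte Carlo sampling in which every integrand is given its ideal control variate from $V$. The formula $Q$ does not depend on these control variates.

The next statement shows that Definition 2 is not stronger than our question requires.

**Proposition 4.** *Let $\Xi$ be compact. Suppose that $\mathbb E\,v(\mu_m)\le\mathbb E\,v(Q)$ whenever $\mathcal X$ is a standard simplex, of any dimension, and $f(x,\xi)=\sum_jx_jg_j(\xi)$ with continuous $g_j$. Then $Q$ dominates $\mu_m$.*

*Proof.* In the weak topology, the probability measures on $\Xi$ form a metrizable compact convex set $\mathcal P$. For the programs in the statement, $v(\nu)=\min_j\nu g_j$. By separation and compactness, every continuous concave function on $\mathcal P$ is a uniform limit of such minima. Hence $\mathbb E\,\Phi(Q)\le\mathbb E\,\Phi(\mu_m)$ for every continuous convex $\Phi$.

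Strassen's theorem [24] states that if two laws on a metrizable compact convex subset of a locally convex space are ordered in this way, then a Markov kernel that preserves barycenters maps the first to the second. This couples $Q$ with a random measure that has the law of $\mu_m$ and satisfies (3). Listing its atoms with multiplicity, in random order, gives the sample. □

## 4. A halving approach to domination

**Theorem 5.** *There is an absolute constant $C$ such that for every $\mu$, $V$ and $m\ge1$, some matching random formula $Q$ dominates $\mu_m$ and satisfies*

$$\mathbb E\,(K(Q)-m)^+\le C\big(\sqrt{mN}+N\big).$$

The idea is to select $m$ points from a very large sample by a knockout tournament decided by fair coins. An observer receives partial information about the coins, and $Q$ is the observer's conditional expectation of the empirical measure of the winners. Domination then holds automatically. We must disclose enough to rule out almost all the losers, while never changing the observer's expectation of the moments.

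Section 4.1 does this for one round of coins, and Section 4.2 treats the tournament. The constants are large, and we have not optimized them.

### 4.1. Disclosing random signs

We write $h$ for differential entropy and $I$ for mutual information, with natural logarithms. We use the data processing inequality, Pinsker's inequality, and the bound $h(Z)\le\frac12\log\det(2\pi e\operatorname{Cov}Z)$; see [8].

We also need the geometric Brascamp–Lieb inequality [3]. If unit vectors $e_i\in\mathbb R^N$ and numbers $c_i>0$ satisfy $\sum_ic_ie_ie_i^{\mathrm T}=\mathrm{Id}$, then for all integrable $F_i\ge0$,

$$\int_{\mathbb R^N}\prod_iF_i(e_i^{\mathrm T}t)^{c_i}\,dt\le\prod_i\Big(\int_{\mathbb R}F_i\Big)^{c_i}. \tag{6}$$

The first lemma says that a sum with random signs has nearly Gaussian entropy once $N$ well-chosen signs are made continuous.

**Lemma 6.** *Let $a_1,\dots,a_j$ span $\mathbb R^N$, and suppose that $\Delta=|\det(a_1,\dots,a_N)|$ is the largest absolute determinant of any $N$ of these vectors. Let $U_1,\dots,U_j$ be independent, uniform on $[-1,1]$ for $i\le N$ and uniform on $\{-1,1\}$ for $i>N$. Put $Z_l=\sum_{i\le l}U_ia_i$ and $G_j=\sum_{i\le j}a_ia_i^{\mathrm T}$. Then*

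$$\Big|h(Z_j)-\tfrac12\log\det G_j\Big|\le\tfrac32N.$$

*Proof.* The statement is invariant under invertible linear maps, so assume $G_j=\mathrm{Id}$. Zero vectors may be discarded. Every entropy below is that of a vector with bounded density and finite covariance, and is therefore finite. The upper bound follows from $\operatorname{Cov}Z_j\preceq \mathrm{Id}$ and $\log(2\pi e)<3$.

For the lower bound put $c_i=\|a_i\|^2$, so that $\sum_ic_i=N$. Let $\Gamma$ be an independent centered Gaussian vector with covariance $\sum_ic_ia_ia_i^{\mathrm T}$. We show that adding $\Gamma$ raises the entropy by at most $\frac32N$, and that $h(Z_j+\Gamma)\ge0$.

By data processing,

$$h(Z_j+\Gamma)-h(Z_j)=I(\Gamma;Z_j+\Gamma)\le I(\Gamma;Z_N+\Gamma)=h(Z_N+\Gamma)-\log(2^N\Delta).$$

The covariance of $Z_N+\Gamma$ is $\sum_ib_ia_ia_i^{\mathrm T}$, where $b_i\ge0$ and $\sum_ib_i=4N/3$. By the Cauchy–Binet formula and the maximality of $\Delta$, its determinant is at most

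$$\Delta^2\,\frac{(4N/3)^N}{N!}\le\Delta^2(4e/3)^N.$$

Therefore

$$h(Z_j+\Gamma)-h(Z_j)\le\tfrac N2\log(2\pi e^2/3)<\tfrac32N. \tag{7}$$

Let $\rho$ be the density of $Z_j+\Gamma$. Let $\chi_i(\tau)$ be the characteristic function of $U_i$, which is either $\sin\tau/\tau$ or $\cos\tau$. Plancherel's identity and (6), with $e_i=a_i/\sqrt{c_i}$, give

$$\int\rho^2=(2\pi)^{-N}\int_{\mathbb R^N}\prod_i\chi_i(a_i^{\mathrm T}t)^2e^{-c_i(a_i^{\mathrm T}t)^2}dt\le(2\pi)^{-N}\prod_iA_i^{c_i},$$

where

$$A_i=c_i^{-1/2}\int_{\mathbb R}|\chi_i(\tau)|^{2/c_i}e^{-\tau^2}d\tau.$$

Both characteristic functions satisfy $\chi_i(\tau)^2\le\exp(-\operatorname{dist}(\tau,\pi\mathbb Z)^2/3)$. For the cosine, use $\cos^2\tau\le e^{-\tau^2}$ on $[-\pi/2,\pi/2]$. For the other function, Euler's product gives $0\le\sin\tau/\tau\le e^{-\tau^2/6}$ on $[-\pi,\pi]$, and outside this interval its square is at most $\pi^{-2}<e^{-\pi^2/12}$.

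Since $\sum_{l\in\mathbb Z}e^{-(\tau+l\pi)^2}\le2$, we obtain

$$A_i\le2c_i^{-1/2}\int_{-\pi/2}^{\pi/2}e^{-\tau^2/(3c_i)}d\tau\le2\sqrt{3\pi}<2\pi.$$

Hence $\int\rho^2\le1$. Jensen's inequality gives $h(Z_j+\Gamma)\ge-\log\int\rho^2\ge0$, which together with (7) proves the lemma. □

For $y\in[-1,1]^k$, let $\operatorname{fr}(y)$ be the number of coordinates with $|y_i|<1$.

**Theorem 7.** *For any $a_1,\dots,a_k\in\mathbb R^N$, there is a finite probability space carrying a uniformly distributed $\varepsilon\in\{-1,1\}^k$ and a random $y\in[-1,1]^k$ such that*

$$\mathbb E[\varepsilon\mid y]=y,\qquad\sum_{i=1}^ky_ia_i=0,\qquad\mathbb E\operatorname{fr}(y)\le8\sqrt{kN}.$$

Note that $|y_i|=1$ forces $\varepsilon_i=y_i$. Thus $y$ discloses all but $\operatorname{fr}(y)$ of the signs, yet the conditional mean of $\sum_i\varepsilon_ia_i$ remains zero.

*Proof.* If all the $a_i$ vanish, take $y=\varepsilon$. Otherwise, passing to their span, assume that they span $\mathbb R^N$. If $k\le3N$, take $y=0$. From now on let $k>3N$.

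*Step 1: ordering the vectors.* Put $N$ vectors of largest absolute determinant in the first $N$ positions. Fill the positions $j=k,k-1,\dots,N+1$ in this order. When position $j$ is to be filled, the set of the first $j$ vectors is already known, and so is $G_j=\sum_{i\le j}a_ia_i^{\mathrm T}$. Among the $j-N$ unplaced vectors, choose as $a_j$ one that minimizes $a^{\mathrm T}G_j^{-1}a$.

These quantities sum to $N$ over the first $j$ vectors, so $a_j^{\mathrm T}G_j^{-1}a_j\le N/(j-N)$. For $j>3N$ it follows that

$$\log\frac{\det G_j}{\det G_{j-1}}=-\log\big(1-a_j^{\mathrm T}G_j^{-1}a_j\big)\le\frac N{j-2N}\le\frac{3N}j.$$

Define $U_i$ and $Z_j$ as in Lemma 6. That lemma applies to every initial segment of length at least $N$, and gives

$$h(Z_k)-h(Z_j)\le3N+\tfrac32N\log(k/j)\qquad(3N\le j\le k). \tag{8}$$

*Step 2: the influence of the sum on each sign.* For $j>N$ let

$$\beta_j=\beta_j(Z_k,U_{j+1},\dots,U_k)=\mathbb E[U_j\mid Z_k,U_{j+1},\dots,U_k],$$

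$$I_j=I(U_j;Z_k\mid U_{j+1},\dots,U_k)=h(Z_j)-h(Z_{j-1}).$$

Since $U_j$ is independent of the later signs, $I_j$ is the expected relative entropy of a sign with mean $\beta_j$ with respect to a fair sign. Pinsker's inequality yields $\mathbb E|\beta_j|\le\sqrt{2I_j}$.

For $0<t<k$, the integer $J(t)=\max(\lfloor t\rfloor,3N)$ is at least $t/2$. Hence (8) gives

$$\sum_{j>3N}\sqrt j\,I_j=\int_0^k\frac{h(Z_k)-h(Z_{J(t)})}{2\sqrt t}\,dt\le N\sqrt k\,\Big(3+\tfrac32(2+\log2)\Big)\le8N\sqrt k.$$

By the Cauchy–Schwarz inequality,

$$\sum_{j>3N}\mathbb E|\beta_j|\le\Big(2\sum_{j\le k}j^{-1/2}\Big)^{1/2}\Big(\sum_{j>3N}\sqrt j\,I_j\Big)^{1/2}\le\sqrt{32kN}. \tag{9}$$

*Step 3: two copies with opposite sums.* Draw $Z$ with the law of $Z_k$. Independently, draw independent $T_{N+1},\dots,T_k$ uniform on $[-1,1]$. For $j=k,\dots,N+1$ define signs $W_j$ and $W_j'$ by

$$W_j=1\iff T_j\le\beta_j(Z,W_{j+1},\dots,W_k),$$

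$$W'_j=1\iff T_j\le\beta_j(-Z,W'_{j+1},\dots,W'_k).$$

Determine the first $N$ coordinates of $W$ and $W'$ from the equations $\sum_iW_ia_i=Z$ and $\sum_iW_i'a_i=-Z$.

This procedure samples successively from the conditional laws, so $(Z,W)$ has the law of $(Z_k,U)$. The law of $Z$ is symmetric, so $(-Z,W')$ has this law too. The signs $W_j$ and $W_j'$ differ only if $T_j$ falls between two thresholds. Both thresholds are independent of $T_j$, and each has the law of $\beta_j$. Hence $\mathbb P(W_j\ne W_j')\le\mathbb E|\beta_j|$.

Put $y=(W+W')/2$. Then $\sum_iy_ia_i=0$, and by (9),

$$\mathbb E\operatorname{fr}(y)\le3N+\sqrt{32kN}\le8\sqrt{kN}.$$

To define $\varepsilon$, choose one of $W$ and $W'$ by a fair coin. Round its coordinates independently to $\pm1$, preserving their means. The chosen vector has the law of $U$, whose coordinates are independent with mean zero, so $\varepsilon$ is uniform. Moreover $\mathbb E[\varepsilon\mid W,W']=y$, and hence $\mathbb E[\varepsilon\mid y]=y$.

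*Step 4: finiteness.* Consider the random vector consisting of $\operatorname{fr}(y)$ and the $2^k$ conditional probabilities of $\varepsilon$ given $y$. By the Richter–Tchakaloff theorem, the law of $y$ can be replaced by a finitely supported one without changing the mean of this vector. We keep the conditional laws of $\varepsilon$, and all the asserted properties persist. □

The order $\sqrt{kN}$ is optimal. Suppose that $N$ divides $k$, and let each coordinate vector occur $k/N$ times among the $a_i$. Then

$$\Big\|\sum_i\varepsilon_ia_i\Big\|_1=\Big\|\sum_i(\varepsilon_i-y_i)a_i\Big\|_1\le2\operatorname{fr}(y),$$

and the left side has mean at least $\sqrt{kN/3}$.

### 4.2. The tournament

**Lemma 8.** *Let $m\ge2^{21}N$, let $M=2^Rm$ for an integer $R\ge0$, and let $z_1,\dots,z_M\in\mathbb R^N$ have average $\bar z$. There is a finite probability space carrying a uniformly distributed $m$-element set $S\subseteq\{1,\dots,M\}$ and a random $\lambda\in[0,1]^M$ such that*

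$$\mathbb P(i\in S\mid\lambda)=\lambda_i,\qquad\frac1m\sum_{i=1}^M\lambda_iz_i=\bar z,\qquad\mathbb E\,\#\{i:\lambda_i>0\}\le m+2^{11}\sqrt{mN}.$$

*Proof.* For $k=M,M/2,\dots,m$ we construct random indices $P_1,\dots,P_k$, called *players*, and a $\sigma$-field $\mathcal G$, which represents the observer's information. We also construct disjoint $\mathcal G$-measurable sets $B_1,\dots,B_k\subseteq\{1,\dots,M\}$, called *boxes*. They will satisfy:

(a) $\{P_1,\dots,P_k\}$ is a uniformly distributed $k$-element set;

(b) $\mathbb E\big[\frac1k\sum_iz_{P_i}\,\big|\,\mathcal G\big]=\bar z$;

(c) $P_i\in B_i$ for every $i$.

For $k=M$, take $P_i=i$, $B_i=\{i\}$ and the trivial $\sigma$-field.

Given the objects for some $k\ge2m$, let $L=\sum_i|B_i|$, and let $s=L/k\ge1$ be the average size of a box. One round consists of the following steps.

1. Draw a uniform perfect matching of $\{1,\dots,k\}$, independently of everything so far. Let $\mathcal H$ be generated by $\mathcal G$ and the matching. Write each pair as $(i,j)$ with $|B_i|\ge|B_j|$, breaking ties by index.

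2. For each pair $(i,j)$, cut $B_i$ by a fixed rule into as few *groups* of size at most $8s$ as possible. To each group $g\subseteq B_i$ assign the vector
$$a_g=\mathbb E\big[\mathbf 1_{\{P_i\in g\}}(z_{P_i}-z_{P_j})\,\big|\,\mathcal H\big].$$

3. Draw $(\varepsilon,y)$ from Theorem 7 for the vectors $a_g$, conditionally independently of everything so far given $\mathcal H$. Let $\mathcal G'$ be generated by $\mathcal H$ and $y$.

4. The new player of the pair $(i,j)$ is $P_i$ if the group containing $P_i$ has sign $+1$, and $P_j$ otherwise. The new box is the union of the groups $g\subseteq B_i$ with $y_g>-1$, together with $B_j$ unless $y_g=1$ for all groups $g\subseteq B_i$.

The groups ensure that no single undisclosed sign keeps too many indices in the boxes.

*The three properties are preserved.* Given the old players and $\mathcal H$, different pairs are decided by different coordinates of the uniform vector $\varepsilon$. The matching is uniform and independent of the old players. Hence the new players form a uniformly chosen half of the old ones, which proves (a).

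The vector attached to the new player of $(i,j)$ is

$$\tfrac12(z_{P_i}+z_{P_j})+\tfrac12\sum_{g\subseteq B_i}\varepsilon_g\mathbf 1_{\{P_i\in g\}}(z_{P_i}-z_{P_j}).$$

Sum over the pairs and condition on $\mathcal G'$. By the conditional independence in step 3, the result is $\frac k2\bar z+\frac12\sum_gy_ga_g=\frac k2\bar z$. This proves (b).

Property (c) holds because $|y_g|=1$ implies $\varepsilon_g=y_g$.

*The total size of the boxes.* Since $\lfloor8s\rfloor\ge7s$, there are at most $k/2+L/(7s)\le k$ groups. The numbers $\phi_g=\mathbb P(|y_g|<1\mid\mathcal H)$ therefore sum to at most $8\sqrt{kN}$. Given $\mathcal H$, each of the events $\{y_g>-1\}$ and $\{y_g<1\}$ has probability at most $\frac12+\phi_g$.

Call a box *large* if its size exceeds $8s$. If $B_i$ is not large, it is a single group $g$, and the conditional expected size of the new box is at most

$$\tfrac12(|B_i|+|B_j|)+16s\,\phi_g.$$

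If $B_i$ is large, this expected size is at most

$$\tfrac12(|B_i|+|B_j|)+\tfrac12|B_j|+8s\sum_{g\subseteq B_i}\phi_g.$$

Now average over the matching. The partner of a large box $B_i$ has expected size $(L-|B_i|)/(k-1)\le s$. Each large box has $|B_i|-1\ge7s$, and the nonnegative numbers $|B_i|-1$ sum to $L-k$. So there are at most $(L-k)/(7s)$ large boxes. The new total size $L'$ thus satisfies

$$\mathbb E[L'\mid\mathcal G]\le\frac L2+\frac{L-k}{14}+128\,L\sqrt{N/k}. \tag{10}$$

Let $x_r=\mathbb E L/k-1$ at the stage $k=2^rm$, and put $\delta_r=256\cdot2^{-r/2}\sqrt{N/m}$. For $r\ge1$, the assumption on $m$ gives $\delta_r\le1/8$. Dividing (10) by $k/2$, we obtain

$$x_{r-1}\le\tfrac87x_r+\delta_r(1+x_r)\le\tfrac97x_r+\delta_r.$$

Since $x_R=0$ and $9/7<\sqrt2$,

$$x_0\le\sum_{r\ge1}(9/7)^{r-1}\delta_r=\frac{256}{\sqrt2-9/7}\sqrt{N/m}\le2^{11}\sqrt{N/m}.$$

At the stage $k=m$, let $S$ be the set of players and let $\lambda_i=\mathbb P(i\in S\mid\mathcal G)$. By (c), $\lambda$ vanishes outside the boxes. The assertions follow from (a), (b) and the bound on $x_0$. □

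### 4.3. From a large sample to the distribution

The bound in Lemma 8 does not depend on $M$, so we can let $M$ tend to infinity.

*Proof of Theorem 5.* Suppose first that $m\ge2^{21}N$. Let $u\colon\mathbb R^n\to\mathbb R^N$ list a basis of $V$, extended by zero outside $\Xi$. For each $l\ge1$, choose a Borel function $u_l$ with finitely many values such that $\mu\|u-u_l\|\le1/l$. Let $Y_1,\dots,Y_M$ be independent with law $\mu$, where $M=2^Rm$ is so large that

$$\mathbb E\Big\|\frac1M\sum_iu_l(Y_i)-\mu u_l\Big\|\le\frac1l.$$

Given the $Y_i$, draw $(S,\lambda)$ from Lemma 8 for the vectors $z_i=u_l(Y_i)$. Only finitely many arrays $(z_i)$ occur, so there is no difficulty with measurability. Put

$$Q_l=\frac1m\sum_i\lambda_i\delta_{Y_i}.$$

The conditional law of $S$ is always uniform, so $S$ is independent of $(Y_i)$. The points $Y_i$ with $i\in S$, listed by increasing index, are therefore $m$ independent samples from $\mu$. They satisfy (3) with $Q_l$. In particular, $Q_l$ has mean measure $\mu$. At least $m$ of the $\lambda_i$ are positive, so Lemma 8 gives

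$$\mathbb E(K(Q_l)-m)^+\le2^{11}\sqrt{mN},\qquad\mathbb E\|Q_lu-\mu u\|\le3/l. \tag{11}$$

Random probability measures on $\mathbb R^n$ with a common mean measure form a tight family. Along a subsequence, $Q_l$ and its sample thus converge jointly in distribution to a random probability measure $Q$ and a sample $X_1,\dots,X_m$ as in (2). We check the required properties of $Q$.

*Domination.* For bounded continuous $g$ and $\Psi$, the identity $\mathbb E[(\mu_mg-Qg)\Psi(Q)]=0$ follows by passing to the limit. The monotone class theorem extends it to bounded Borel $g$ and $\Psi$, which is (3). Hence $Q$ has mean measure $\mu$, and $Q(\Xi)=1$ almost surely.

*Number of nodes.* The probability measures with at most a given number of support points form a weakly closed set. Thus $(K(\cdot)-m)^+$ is lower semicontinuous, and the first bound in (11) holds for $Q$. In particular, $Q$ is finitely supported almost surely.

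*Moments.* Given $\eta>0$, take a bounded continuous $g\colon\mathbb R^n\to\mathbb R^N$ with $\mu\|u-g\|\le\eta$. All the mean measures equal $\mu$, so (11) gives

$$\mathbb E\|Qu-\mu u\|\le2\eta+\lim_l\mathbb E\|Q_lg-\mu g\|\le4\eta.$$

Hence $Qu=\mu u$ almost surely.

If $m<m'=2^{21}N$, use the formula constructed for $m'$. It has $O(N)$ nodes on average. An independent random choice of $m$ of its $m'$ sample points shows that it also dominates $\mu_m$. □

### 4.4. Error bounds

**Corollary 9.** *Let $Q$ and $C$ be as in Theorem 5.*

(i) *If $|g-p|\le\eta$ on $\Xi$ for some $p\in V$ and $\eta>0$, then for every $t>0$,*
$$\mathbb P\big(|Qg-\mu g|\ge t\eta/\sqrt m\big)\le2e^{-t^2/2}.$$

(ii) *For $\mathcal F$ and $p_g$ as in Proposition 3 and every $t>1$, there is a nonrandom matching formula $Q^*$ with at most $m+tC(\sqrt{mN}+N)$ nodes such that*
$$\sup_{g\in\mathcal F}|Q^*g-\mu g|\le\frac t{t-1}\,\mathbb E\sup_{g\in\mathcal F}\big|(\mu_m-\mu)(g-p_g)\big|.$$

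*Proof.* By Jensen's inequality and Hoeffding's lemma [15], for every real $\theta$,

$$\mathbb E\,e^{\theta(Qg-\mu g)}\le\mathbb E\,e^{\theta(\mu_m-\mu)(g-p)}\le e^{\theta^2\eta^2/(2m)}.$$

Chernoff's bound gives (i). For (ii), Markov's inequality shows that $Q$ has at most the stated number of nodes with probability at least $1-1/t$. Choose an outcome in this event whose error is at most its conditional mean on the event, and apply (5). □

For example, let $\Xi=[0,1]^n$, match all moments up to order $d$, and take $m=N$. For integrands with continuous derivatives of order $r$, polynomial approximation gives $\eta=O(N^{-r/n})$. Part (i) then gives the rate $N^{-r/n-1/2}$ with $O(N)$ scenarios on average, for every $\mu$ on the cube. The bound of [19, Theorem 9] is $N^{-r/n}$. The improved rate is Bakhvalov's optimal rate for randomized integration [2]. It is compatible with the lower bound of [19, Theorem 8], in which the integrand is chosen after the formula.

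## 5. Lower bounds

Both examples in this section have compact support. By Proposition 4, the lower bounds therefore apply to every matching random formula that satisfies (4), even if (4) is required only for programs that are linear in $x$.

**Lemma 10.** *Let $\mu$ have no atoms, and let $Q$ be matching and dominate $\mu_m$. Then, almost surely, the sample points are $m$ distinct nodes of $Q$ and every weight of $Q$ is at most $1/m$. Suppose further that $\psi_1,\dots,\psi_J\in V$ satisfy $\sum_j|\psi_j|\le2$ on $\Xi$, and that each has variance at least $\sigma^2>0$. Then*

$$\mathbb E\,K(Q)\ge m+\frac J4\cdot\frac{m\sigma^2}{\sqrt{3m\sigma^2+16}}. \tag{12}$$

*Proof.* Applying (3) to a countable generating algebra shows that $Q$ is almost surely the mean of the conditional law of $\mu_m$ given $Q$. Hence the sample lies among the nodes of $Q$. The sample points are distinct because $\mu$ has no atoms. A node of weight $w$ thus belongs to the sample with conditional probability $mw$, so $w\le1/m$.

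The positive part of $Q-\mu_m$ is therefore carried by the $K(Q)-m$ nodes outside the sample, and has mass at most $(K(Q)-m)/m$. Let $D_j=m(\mu_m-\mu)\psi_j$ and $p=\sum_j\operatorname{sign}(D_j)\psi_j$. The function $p$ belongs to $V$ and takes values in $[-2,2]$, so

$$\sum_j|D_j|=m(\mu_m-Q)p\le4(K(Q)-m).$$

Each $D_j$ is a sum of independent centered variables bounded by $4$. With $\tau=\mathbb ED_j^2\ge m\sigma^2$, this gives $\mathbb ED_j^4\le3\tau^2+16\tau$. By Hölder's inequality,

$$\mathbb E|D_j|\ge\frac{\tau^{3/2}}{(\mathbb ED_j^4)^{1/2}}\ge\frac\tau{\sqrt{3\tau+16}}.$$

The last expression increases with $\tau$, and (12) follows. □

### 5.1. An arbitrary prescribed set of moments

**Theorem 11.** *Let $V$ be any space of polynomials on $\mathbb R^n$ that contains the constants and has dimension $N\ge2$. There is a distribution $\mu$ with a density, supported in $[0,1]^n$, such that for every $m\ge1$, every matching random formula that dominates $\mu_m$ satisfies*

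$$\mathbb E\,K(Q)\ge m+\tfrac1{250}\big(\sqrt{mN}+N\big).$$

*Moreover, $K(Q)\ge\big(2-\frac3{2N}\big)m$ with positive probability.*

*Proof.* The evaluations at points of the open cube span the dual of $V$. Hence there are points $\zeta_1,\dots,\zeta_N$ in the open cube and a basis $\psi_1,\dots,\psi_N$ of $V$ with $\psi_j(\zeta_i)=\delta_{ij}$. Choose disjoint closed balls $E_j$ in the cube, centered at the $\zeta_j$, so small that

$$\sum_j|\psi_j-\mathbf 1_{E_j}|\le\frac1{4N}\quad\text{on }\ \Xi=E_1\cup\dots\cup E_N.$$

Let $\mu$ be the average of the uniform distributions on these balls. Every matching formula satisfies

$$|Q(E_j)-1/N|\le1/(2N)\qquad(j=1,\dots,N), \tag{13}$$

and so has at least $N$ nodes. If $m<N/2$, this gives $K(Q)-m\ge N/2\ge(\sqrt{mN}+N)/4$.

Let $m\ge N/2$. The standard deviation of $\psi_j$ is at least

$$\sqrt{\tfrac1N\big(1-\tfrac1N\big)}-\tfrac1{4N}\ge\tfrac1{2\sqrt N}.$$

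Apply (12) with $J=N$ and $\sigma^2=1/(4N)$. Since $16\le128m\sigma^2$,

$$\mathbb E\,K(Q)-m\ge\frac{\sqrt{mN}}{8\sqrt{131}}\ge\frac{\sqrt{mN}+N}{250}.$$

Finally, all $m$ sample points fall in $E_1$ with positive probability. On this event $Q$ has at least $m$ nodes in $E_1$. By (13), the other balls carry weight at least $1-3/(2N)$, and no node carries more than $1/m$. This proves the last assertion. □

The last assertion explains why Theorem 5 bounds the expected number of scenarios: a bound of $(1+o(1))m$ cannot in general hold with probability one.

### 5.2. The uniform distribution on the cube

The term $\sqrt{mN}$ also appears in the setting of the integration experiments of [19, Section 5.2].

**Theorem 12.** *Let $\mu$ be uniform on $[0,1]^n$, let $V$ consist of the polynomials of degree at most $d$, where $d\ge3n$, and let $m\ge N=\binom{n+d}n$. Every matching random formula that dominates $\mu_m$ satisfies*

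$$\mathbb E\,K(Q)\ge m+c_n\sqrt{mN},$$

*where $c_n>0$ depends only on $n$.*

*Proof.* Let $q=\lfloor(d/n+1)/2\rfloor$. Then $q\ge2$, $n(2q-1)\le d$ and $q\ge d/(3n)$. It follows that $q^n\le N\le(4nq)^n$.

Parametrize $[0,1]$ by $\xi=(1+\cos\theta)/2$, and put $\theta_j=(2j-1)\pi/(2q)$ for $j=1,\dots,q$. The Hermite–Fejér polynomials $H_1,\dots,H_q$ for these Chebyshev nodes have degree at most $2q-1$, are nonnegative on $[0,1]$, and sum to one. The polynomial $H_j$ equals $1$ at the $j$th node and $0$ at the others [21]. Bernstein's inequality, applied to $H_j-\frac12$, shows that $H_j$ is $q$-Lipschitz as a function of $\theta$.

Call $j$ *central* if $\theta_j\in[\pi/6,5\pi/6]$. At least $\max(2,q/2)$ indices are central. For central $j$, the set of $\xi$ with $|\theta-\theta_j|\le1/(4q)$ has length

$$\sin\theta_j\,\sin\frac1{4q}\ge\frac1{10q}.$$

On this set $H_j\ge3/4$, and on the corresponding set for another central index $H_j\le1/4$. Hence $H_j$ has variance at least $1/(160q)$.

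Consider the $J\ge(q/2)^n$ products $H_{j_1}(\xi_1)\cdots H_{j_n}(\xi_n)$ with all indices central. They belong to $V$, are nonnegative, and sum to at most one. The variance of a product of independent variables is at least the product of their variances. So (12) applies with $\sigma^2=(160q)^{-n}$.

Since $m\ge q^n$, we have $m\sigma^2\ge160^{-n}$. The last term of (12) is therefore at least $\sqrt{mq^n}$ times a positive constant depending only on $n$. The inequality $N\le(4nq)^n$ completes the proof. □

## 6. Conclusion

Exact moment matching can be combined with every guarantee of Monte Carlo sampling that is expressed as the expectation of a convex function of the scenario measure. This holds for every distribution whose prescribed moments are finite, including the normal and lognormal models of [19], and one random scenario set serves all programs (1). In the worst case over distributions, for any $N\ge2$ polynomial moments, the least expected number of scenarios is $m+\Theta(\sqrt{mN}+N)$.

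Two questions remain open. The first is computational. The proof of Theorem 7 samples signs conditionally on a weighted sum, and we do not know how to do this, or to replace it, in polynomial time. A randomized form of the column generation method of [19] with the same guarantee would be of practical interest.

The second concerns a hard limit on the number of scenarios. Theorem 11 shows that such a limit must be at least about $2m$ for large $N$. We do not know whether $O(m+N)$ scenarios suffice with probability one.
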